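# On the Anytime Complexity of Sparse Label Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse label propagation minimizes the total variation of a graph signal subject to known labels. On a graph of total edge weight $\omega$, its error after $K$ rounds is $O(\omega/K)$, and for each $K$ some chain graph makes this order unavoidable. We determine, up to absolute constants, which rates a single graph can force in all rounds at once, against every message passing method. The least total weight that forces errors $\varepsilon_1\ge\dots\ge\varepsilon_T$ is of order $\sum_K\varepsilon_K$. The least total weight that forces these values as primal-dual gaps is of order $(\sum_K K\varepsilon_K^2)^{1/2}$. Consequently, the bound $O(\omega\log T)$ on the cumulative error of $T$ rounds can be improved to $O(\omega)$, whereas the optimal cumulative gap is $\Theta(\omega\sqrt{\log T})$. Chains are extremal for the error but not for the gap. The extremal graphs for the gap are built from the diagonal chords of a high-dimensional box.

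## 1. Introduction

When the data points of a dataset are linked by a similarity graph, a few known labels can be extended to the whole dataset by minimizing total variation (TV). For large graphs this is done by message passing, and the relevant cost is the number of communication rounds. Sparse label propagation (SLP) is such a method, derived from the primal-dual algorithm of Chambolle and Pock [3].

For labels in $[0,1]$, the analysis of Jung [1] bounds the suboptimality of SLP after $K$ iterations by $3\omega/K$, where $\omega$ is the total edge weight. The proof goes through a primal-dual gap. To argue that no message passing method does substantially better, [1] uses the $N$-node chain with weights $1,1/2,1/3,\dots$, on which the error is at least of order $1/K$ for all $K\ll N$. Later work quotes this as tightness of the rate [2].

However, that chain has total weight about $\log N$, so the two bounds differ by a logarithm. For one prescribed $K$, a uniform chain of length about $2K$ removes the discrepancy. But the appeal of the harmonic chain is that one graph is hard however long the method runs. We ask whether some other graph achieves this without the logarithm and, more generally, which sequences of errors one graph can force.

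Lower bounds for distributed non-smooth optimization typically fit the instance to the target accuracy [4]. Local algorithms for flows and cuts are likewise analyzed one radius at a time [5]. It is known that such worst-case rates can be beaten on each fixed instance, for example in smooth minimization [6], and [8] limits this gain for one accelerated method along a subsequence of iterations.

The closest result to ours is due to Boţ and Nguyen [7, Prop. 3.3]. They give a fixed-point method for nonexpansive maps whose residuals satisfy $\sum_K K\|r_K\|^2<\infty$. Our upper bound on the gap is a quantitative version of that phenomenon, and we claim no novelty for its form. The new results are that this square-summability is exactly optimal for the gap among all message passing methods, and that the error obeys a strictly stronger law.

### 1.1 Contributions and Outline

Section 2 defines what it means for a graph to force a sequence of errors or gaps. Section 3 gives a restarted variant of SLP. Section 4 states its guarantees and constructs graphs that match them for every non-increasing sequence. The guarantees are proved in the Appendix.

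### 1.2 Notation

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. These constants never depend on the graph, the labels or the number of rounds. Scalar functions act on vectors entrywise. We put $t_+=\max\{t,0\}$, and $\operatorname{clip}$ denotes the projection onto $[-1,1]$.

## 2. Problem Setting

Let $\mathcal G=(\mathcal V,\mathcal E,W)$ be a finite connected graph with positive edge weights, weighted degrees $d_i$ and total weight $\omega=\sum_eW_e$. Each edge $e$ has endpoints $e^+$ and $e^-$, and
$$(Dx)[e]=W_e\,(x[e^+]-x[e^-]),\qquad \|x\|_{\rm TV}=\sum_e|(Dx)[e]| .$$
Labels $\tilde x_i\in[0,1]$ are given on a non-empty sampling set $\mathcal M$, and $\mathcal U=\mathcal V\setminus\mathcal M$. Let $\mathcal Q$ be the set of signals in $[0,1]^{\mathcal V}$ that agree with the labels. The SLP problem is
$$f^*=\min_{x\in\mathcal Q}\|x\|_{\rm TV}.\tag{1}$$
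The restriction to $[0,1]$ is harmless, because truncation does not increase TV.

Every dual vector $y\in[-1,1]^{\mathcal E}$ certifies the lower bound
$$\Phi(y):=\min_{x\in\mathcal Q}y^TDx\le f^*.\tag{2}$$
If $D^Ty$ vanishes on $\mathcal U$, then $\Phi(y)$ is the dual objective of [1]. Otherwise that objective equals $-\infty$, so our lower bounds on the gap apply to it as well.

A *message passing method* outputs a pair $x^{(K)}\in\mathcal Q$, $y^{(K)}\in[-1,1]^{\mathcal E}$ after each round $K\ge1$. The output at a node may depend only on labels within $K$ hops of it. The output at an edge may depend only on labels within $K$ hops of an endpoint. There is no other restriction: the method may know $\mathcal G$ and $\mathcal M$ entirely, and messages and local computation are unlimited. Its *error* and *gap* are
$$\mathrm{err}_K=\|x^{(K)}\|_{\rm TV}-f^*,\qquad \mathrm{gap}_K=\|x^{(K)}\|_{\rm TV}-\Phi(y^{(K)}).$$
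The error is the accuracy attained, and the gap is the accuracy certified.

A method could have the solution for any one labelling built in. Lower bounds must therefore leave the labels uncertain.

**Definition.** Let $T\ge2$ and $\varepsilon_1\ge\dots\ge\varepsilon_T>0$. This sequence is an *error floor* of $(\mathcal G,\mathcal M)$ if there is a distribution on $\{0,1\}$-valued labellings such that every message passing method satisfies, with probability at least $0.9$,
$$\mathrm{err}_K\ge\varepsilon_K\quad\text{for all }K=1,\dots,T\text{ simultaneously}.$$
A *gap floor* is defined in the same way with $\mathrm{gap}_K$.

Since the distribution does not depend on the method, floors also apply to randomized methods.

## 3. Restarted Sparse Label Propagation

Fix an edge set $\mathcal F\subseteq\mathcal E$ and vectors $b\in\mathbb R^{\mathcal U}$, $c\in\mathbb R^{\mathcal F}$. On $\mathbb R^{\mathcal U}$ and $\mathbb R^{\mathcal F}$ we use the inner products
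$$\langle x,x'\rangle=\sum_id_i\,x[i]x'[i],\qquad \langle y,y'\rangle=\sum_eW_e\,y[e]y'[e],$$
with norms $\|\cdot\|$, and we put $\|y\|_1=\sum_eW_e|y[e]|$.

For $x\in\mathbb R^{\mathcal U}$, extended by zero to $\mathcal M$, let $(\nabla x)[e]=x[e^+]-x[e^-]$ for $e\in\mathcal F$. Then $\|\nabla x\|^2\le2\|x\|^2$, and the adjoint $\nabla^*$ obeys the same bound. Put $u(y)=b-\nabla^*y$. The basic step $\mathcal P(p,y)=(p^+,y^+)$ is
$$q=p+\tfrac12u(y),\qquad y^+=\operatorname{clip}\big(y+\tfrac12(\nabla q+c)\big),\qquad p^+=p+\tfrac12u(y^+).\tag{3}$$
This is the SLP update, with the step sizes of [1] and an added forcing term $b$. It takes one round, in which neighbours exchange their values of $q$.

Let $\mathcal H_n(z)=z^n$ be the result of $n$ steps of Halpern's iteration [9],
$$z^0=z,\qquad z^{k+1}=\tfrac1{k+2}z^0+\tfrac{k+1}{k+2}\mathcal Pz^k.\tag{4}$$

**Algorithm 1.** The input is $\mathcal F,b,c$ and a damping factor $\theta$. Start from $z_0=(0,0)$. In epoch $j=0,1,\dots$, with $n_j=2^j$:

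1. Compute $\hat z_j=\mathcal H_{n_j}(z_j)$.
2. Apply (3) once to $\hat z_j$, and record $q_j:=q$ and $y_j:=y^+$.
3. Obtain $z_{j+1}$ from $(z_j+\hat z_j)/2$ by multiplying its node component by $\theta$.

We run two versions in parallel.

**The dual run** uses $\mathcal F=\mathcal E$, $b=0$, $\theta=1$ and $c[e]=x^0[e^+]-x^0[e^-]$. Here $x^0$ equals the labels on $\mathcal M$ and zero on $\mathcal U$. This run reports $y_j$.

**The label run**, for labels in $\{0,1\}$, takes $\mathcal F$ to be the edges inside $\mathcal U$, together with $c=0$, $\theta=1/2$ and
$$b[i]=\frac1{d_i}\sum_{l\in\mathcal M}W_{i,l}\,(2\tilde x_l-1).$$
It reports the signal $x_j\in\mathcal Q$ that equals $\psi(q_j)$ on $\mathcal U$, where $\psi(t)=\min\{1,(t-2)_+\}$.

For general labels, we perform the label run for each thresholded labelling $\mathbf 1\{\tilde x_i>t\}$ and integrate the reports over $t\in[0,1]$. Only finitely many different runs occur. For binary labels, each message consists of two real numbers in total.

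After round $K$ the method outputs the reports of the last completed epoch. Before the first epoch ends, it outputs $x^0$ and $y=0$. It needs neither the horizon $T$ nor any global information about the graph.

In the label run, the labels act as constant forces. The map $\mathcal P$ then generally has no fixed point, and the labels are read off from the drift of the iterates. This uses the classical link between minimum cuts and minimum-norm points [14, 15]. Halpern's iteration has been combined with restarted primal-dual steps in [12], and analyzed for maps without fixed points in [13].

## 4. Anytime Complexity of Sparse Label Propagation

**Theorem 1.** For every graph, sampling set and labels in $[0,1]$, the method of Section 3 satisfies
$$\sum_{K\ge1}\mathrm{err}_K\lesssim\omega\qquad\text{and}\qquad\sum_{K\ge1}K\,\mathrm{gap}_K^2\lesssim\omega^2 .$$

*Proof.* See the Appendix. ∎

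Up to constants, these two inequalities are the only constraints on floors.

**Theorem 2.** Every sequence $\varepsilon_1\ge\dots\ge\varepsilon_T>0$ is an error floor of a chain graph of total weight at most $16\sum_K\varepsilon_K$.

**Theorem 3.** Every sequence $\varepsilon_1\ge\dots\ge\varepsilon_T>0$ is a gap floor of a graph of total weight at most $192\,(\sum_KK\varepsilon_K^2)^{1/2}$.

A floor applies in particular to the method of Theorem 1, which gives the following characterization.

**Corollary.** The infimum of the total weights of graphs with error floor $(\varepsilon_K)_{K\le T}$ is $\asymp\sum_K\varepsilon_K$. For gap floors it is $\asymp(\sum_KK\varepsilon_K^2)^{1/2}$.

The table lists three consequences. The upper bound in its last entry follows from Theorem 1 and the Cauchy–Schwarz inequality.

| | Error | Gap |
|---|---|---|
| Order of the largest $\gamma$ for which $(\gamma/K)_{K\le T}$ is a floor at weight $\omega$ | $\omega/\log T$ | $\omega/\sqrt{\log T}$ |
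| $K^{-1}(\log 2K)^{-\alpha}$ is a floor at a weight bounded in $T$ | iff $\alpha>1$ | iff $\alpha>1/2$ |
| Minimax order of the sum over the first $T$ rounds | $\omega$ | $\omega\sqrt{\log T}$ |

In particular, the logarithmic weight of the harmonic chain in [1] is necessary. No graph forces the errors $1/K$ with a weight of smaller order.

To prove Theorems 2 and 3, it suffices to treat one round at a time on a fixed graph.

**Lemma 1.** Let $\mathcal G$ have weight $\omega$ and two distinct labelled nodes $o,o'$. Suppose that, for some distribution of binary labels, every method satisfies $\Pr(\mathrm{err}_K\ge\varepsilon_K)\ge1/2$ for each $K\le T$. Then $(\varepsilon_K)$ is an error floor of a graph of weight at most $4\omega$. This graph is a chain if $\mathcal G$ is a chain with ends $o,o'$. The same statements hold for gaps.

*Proof.* Take $R=\lceil18\ln(10T)\rceil$ independently labelled copies of $\mathcal G$, with weights multiplied by $3/R$. Join $o'$ in each copy to $o$ in the next by a path of $T+1$ edges whose inner nodes are labelled $0$. Give these paths total weight $\omega$.

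Both the error and the gap are sums of non-negative contributions from the copies and the joining edges. Up to round $T$, the outputs on a copy depend only on that copy's labels, and they define a method for $\mathcal G$. So for fixed $K$, the copies independently contribute at least $3\varepsilon_K/R$, each with probability at least $1/2$. By Hoeffding's inequality, fewer than $R/3$ copies do so with probability at most $e^{-R/18}\le1/(10T)$. A union bound over $K$ finishes the proof. ∎

*Proof of Theorem 2.* We use a symmetric version of the chain in [1]. It has $2T+2$ edges, and its two ends carry the same uniformly random label $\sigma\in\{0,1\}$. For $k=0,\dots,T$, the edge joining the nodes at distances $k$ and $k+1$ from the nearer end has weight $\varepsilon_k$, where $\varepsilon_0:=\varepsilon_1$. The total weight is at most $4\sum_{K=1}^T\varepsilon_K$, and $f^*=0$.

Let $i$ and $i'$ be the nodes at distance $K+1$ from the left and right ends. Their outputs in round $K$ do not depend on $\sigma$, and
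$$\mathrm{err}_K\ge\varepsilon_K\big(|x^{(K)}[i]-\sigma|+|x^{(K)}[i']-\sigma|\big).$$
The right side is at least $\varepsilon_K$ for one of the two values of $\sigma$. Now apply Lemma 1. ∎

For Theorem 3 we superimpose one routing task for each distance scale $2^j$. Task $j$ sends flow of density $a_j$ along the $j$th axis of a box, in a direction known only at the two faces. Giving each task its own edges would cost weight $\sum_ja_j$. Diagonal edges serve all tasks at once, and Khintchine's inequality reduces the cost to order $(\sum_ja_j^2)^{1/2}$.

The discretization is in the spirit of Cauchy–Crofton graph cuts [16]. A square root of the number of scales also arises, for a different problem, in the gluing of metric embeddings [17].

*Proof of Theorem 3.* Let $J\ge2$ be the least integer with $T<2^J$. Put
$$A=\Big(\sum_{j=1}^J4^j\varepsilon_{2^{j-1}}^2\Big)^{1/2},\qquad a_j=\frac{2^j\varepsilon_{2^{j-1}}}{2A},$$
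so that $\sum_ja_j^2=1/4$. The integers $K\in(2^{j-2},2^{j-1}]$ sum to at least $4^{j-2}$, and each has $\varepsilon_K\ge\varepsilon_{2^{j-1}}$. Hence
$$A^2\le16\sum_KK\varepsilon_K^2.\tag{5}$$

*The graph.* Let $B=\prod_{j=1}^J[-2^j,2^j]$, with volume $|B|$. For $\kappa=\pm1$, let $B_j^\kappa$ be the face on which coordinate $j$ equals $\kappa2^j$. Its area is $2^{-j-1}|B|$. Tile each face by $(J-1)$-dimensional unit cubes, called cells. Each cell $\alpha$ is an unlabelled node, and $\pi(\alpha)$ denotes its centre.

A line of direction $s\in\{\pm1\}^J$ enters $B$ through one of the faces $B_j^{-s_j}$ and leaves through one of the faces $B_l^{s_l}$. Let $\mu_s(\alpha,\beta)$ be the area of the set of entry points in $\alpha$ whose exit point lies in $\beta$. All coordinates of $s$ have modulus one, so projection along $s$ onto $s^\perp$ scales area by the same factor on every face. The map from entry points to exit points therefore preserves area. For every entry cell $\alpha$ and every exit cell $\beta$, this gives
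$$\sum_{\beta'}\mu_s(\alpha,\beta')=1=\sum_{\alpha'}\mu_s(\alpha',\beta).\tag{6}$$

For each triple with $\mu_s(\alpha,\beta)>0$, join $\alpha$ to $\beta$ by a new path of $\lceil\|\pi(\alpha)-\pi(\beta)\|_\infty\rceil+1$ edges, with unlabelled inner nodes. We call $s$ the direction of this path. Each of its edges has weight $2^{-J}\mu_s(\alpha,\beta)/|B|$, and $e^+$ is the endpoint nearer to $\beta$ along the path.

Finally, draw $\sigma\in\{\pm1\}^J$ uniformly. To each cell of $B_j^\kappa$ attach a leaf with label $(1+\kappa\sigma_j)/2$, by an edge of weight $a_j/|B|$ whose endpoint $e^+$ is the leaf. Only the labels depend on $\sigma$.

*The total weight.* Fix $s$, and write the chord from an entry point $z$ as $\{z+ts:0\le t\le\lambda(z)\}$. The corresponding path has at most $\lambda(z)+3$ edges. The integral of $\lambda$ over the entry faces is $|B|$, and their total area is at most $|B|/2$. Averaging over $s$, the paths have total weight at most $5/2$. The leaf edges have total weight $2\Lambda$, where
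$$\Lambda=\sum_ja_j2^{-j-1}\le1/4 .$$
Thus $\omega\le3$.

*The optimal value.* Let $s$ be uniform on $\{\pm1\}^J$, and consider the compact convex set
$$Z=\big\{\mathbb E[\phi(s)s]\;:\;\phi:\{\pm1\}^J\to[-1,1]\big\}.$$
Its support function at $g$ is $\mathbb E|X|$, where $X=g^Ts$. From $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ and $\mathbb EX^4\le3\|g\|_2^4$ we obtain Khintchine's inequality $\mathbb E|X|\ge\|g\|_2/\sqrt3$. So $Z$ contains the Euclidean ball of radius $1/2$. For every $\sigma$ there is therefore a function $\phi$ with values in $[-1,1]$ such that
$$\mathbb E[\phi(s)s_j]=\sigma_ja_j\qquad\text{for all }j .$$

Define $y^\sigma$ to be $\phi(s)$ on all paths of direction $s$, and $\kappa\sigma_j$ on the leaf edges of $B_j^\kappa$. Clearly $D^Ty^\sigma$ vanishes at the inner nodes of paths. A cell of $B_j^\kappa$ is an exit cell when $s_j=\kappa$ and an entry cell otherwise. By (6), the paths contribute
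$$\kappa\,\mathbb E[\phi(s)s_j]/|B|=\kappa\sigma_ja_j/|B|$$
to $D^Ty^\sigma$ at this cell. The leaf edge contributes the opposite amount.

Hence $D^Ty^\sigma$ vanishes on $\mathcal U$. It follows that $\Phi(y^\sigma)$ is the weight of the leaf edges with label $1$, which is $\Lambda$. The signal equal to $1/2$ on $\mathcal U$ has TV equal to $\Lambda$ as well. By (2), $f^*=\Lambda$ for every $\sigma$.

*The obstruction.* Fix $K\le T$, and let $j$ satisfy $2^{j-1}\le K<2^j$. Define the height of a cell to be the $j$th coordinate of its centre. Give each leaf the height of its cell, and interpolate linearly along paths. Adjacent nodes then differ in height by at most $1$. Let $\chi[i]=1$ if node $i$ has positive height, and $\chi[i]=-1$ otherwise.

For the output $y=y^{(K)}$ of any method, put
$$Y=\sum_{e\text{ on a path}}W_e\,y[e]\,(\chi[e^+]-\chi[e^-]).$$
The endpoints of any edge contributing to $Y$ have heights in $[-1,1]$. They are at least $2^j$ hops from every leaf of $B_j^{+1}$ and $B_j^{-1}$. So $Y$ does not change when $\sigma_j$ is flipped.

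For $\zeta=\pm1$, let $x\in\mathcal Q$ equal $(1+\zeta\chi)/2$ on $\mathcal U$. The paths contribute $\zeta Y/2$ to $y^TDx$. The leaf edge at a cell $\alpha$ of $B_l^\kappa$ contributes at most
$$\frac{a_l}{|B|}\cdot\frac{1-\zeta\kappa\sigma_l\chi[\alpha]}2 .$$
For $l\ne j$, the terms $\kappa\chi[\alpha]$ cancel between opposite faces. For $l=j$, they all equal $1$. Therefore
$$\Phi(y)\le\Lambda-\tfrac\zeta2\big(\sigma_ja_j2^{-j}-Y\big).$$
Choosing the better sign $\zeta$ gives
$$\mathrm{gap}_K\ge f^*-\Phi(y)\ge\tfrac12\big|\sigma_ja_j2^{-j}-Y\big| .$$
Whatever the other signs are, one of the two values of $\sigma_j$ makes the right side at least $a_j2^{-j-1}\ge\varepsilon_K/(4A)$.

Multiply all weights by $4A$ and apply Lemma 1. The resulting weight is at most $48A$, and (5) completes the proof. ∎

On these graphs an optimal signal, the constant $1/2$ on $\mathcal U$, is available without any communication. All the difficulty lies in certifying it.

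Chains cannot replace the box in Theorem 3. On a chain, consider a segment of $\ell$ edges between consecutive labelled nodes. Output $y=0$ there while $K<\ell$, and an optimal dual vector afterwards. Output $y=0$ beyond the outermost labelled nodes. Each segment contributes at most its least edge weight to $f^*-\Phi(y^{(K)})$, and does so for fewer than $\ell$ rounds. Combined with the label run, this gives $\sum_K\mathrm{gap}_K\lesssim\omega$ on every chain. General graphs are thus harder than chains for the cumulative gap, by a factor of order $\sqrt{\log T}$.

## 5. Conclusions

On a single graph, the bound $\omega/K$ of [1] can be improved to a summable sequence of errors, and weighted chains show that nothing more holds in general. For the primal-dual gap, the exact condition is the weaker bound on $\sum_KK\,\mathrm{gap}_K^2$. It follows that the optimal error bound cannot be obtained by bounding the gap of a locally computed dual vector.

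The graphs of Theorem 3 have $T^{O(\log T)}$ nodes. We do not know whether polynomial size, or a grid of fixed dimension, suffices.

## Appendix: Proof of Theorem 1

For $y\in[-1,1]^{\mathcal F}$, let
$$N(y)=\{\nu:\ \nu[e]\,y[e]=|\nu[e]|\text{ for all }e\}$$
be the normal cone of the cube at $y$. The clipping step in (3) means that
$$\nu:=\nabla q+c-2(y^+-y)\in N(y^+).\tag{7}$$
Superscripts $p$ and $y$ denote the node and edge components of a pair. For $z=(p,y)$ put
$$\|z\|_*^2=\|p\|^2+\|y\|^2-\tfrac14\|\nabla^*y\|^2 .$$
This is a Euclidean norm, with $\|p\|^2+\frac12\|y\|^2\le\|z\|_*^2\le\|p\|^2+\|y\|^2$. The next lemma is standard.

**Lemma 2.** The maps $\mathcal P$ and $\mathcal H_n$ are nonexpansive in $\|\cdot\|_*$.

*Proof.* Let $\delta$ denote differences between two applications of (3). Then
$$\delta q=\delta p^++\tfrac12\nabla^*(\delta y^+-\delta y),\qquad \nabla^*\delta y^+=-2(\delta p^+-\delta p).$$
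By (7) and the monotonicity of the normal cone,
$$0\le\langle\delta\nu,\delta y^+\rangle=-2\langle\delta z^+-\delta z,\delta z^+\rangle_* .$$
Hence $\|\delta z^+\|_*\le\|\delta z\|_*$. The claim for $\mathcal H_n$ follows by induction from (4). ∎

**An invariant ray.** In both runs there are $z^*$ and $v$ such that
$$\mathcal P(z^*+sv)=z^*+(s+1)v\qquad\text{for all real }s\ge0.\tag{8}$$

In the dual run, let $x^*\in[0,1]^{\mathcal U}$ minimize $\|\nabla x+c\|_1$ over $\mathbb R^{\mathcal U}$. The minimum is $f^*$. Optimality gives $y^*$ with $\nabla^*y^*=0$ and $\nabla x^*+c\in N(y^*)$. Take $z^*=(x^*,y^*)$ and $v=0$.

In the label run, let $y^*$ minimize $\|u(y)\|$ over the cube, and put $u^*=u(y^*)$. Optimality gives $\nabla u^*\in N(y^*)$, and $\|u^*\|^2\le\|b\|^2\le2\omega$. Take $z^*=(0,y^*)$ and $v=(u^*/2,0)$.

In each case, (8) follows by substitution in (3).

**Lemma 3 (one epoch).** Let $n\ge1$, and write
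$$z=z^*+\tfrac n{12}v+w,\qquad \hat z=\mathcal H_n(z)=z+\tfrac n2v+\eta,\qquad \mathcal P\hat z-\hat z=v+\rho .$$
Then $\Delta:=\|w\|_*^2-\|w+\eta/2\|_*^2$ satisfies
$$\|\eta\|_*^2\le4\Delta,\qquad n^2\|\rho\|_*^2\le48\Delta .$$

*Proof.* All norms and inner products in this proof are the starred ones.

We first recall the usual potential argument for (4), cf. [10, 11]. Put $r_k=\mathcal Pz^k-z^k$ and $g_k=z^k-z^0$. Then
$$z^{k+1}-z^k=r_k-\frac{g_{k+1}}{k+1}=\frac{(k+1)r_k-g_k}{k+2}.$$
Nonexpansiveness gives
$$2\langle r_{k+1}-r_k,\,z^{k+1}-z^k\rangle+\|r_{k+1}-r_k\|^2\le0 .$$
Pair $r_{k+1}$ with the first expression for $z^{k+1}-z^k$, and $r_k$ with the second. With $\beta_k=k\|r_k\|^2-2\langle r_k,g_k\rangle$, the inequality becomes $\beta_{k+1}/(k+1)\le\beta_k/(k+2)$. Since $\beta_0=0$, we get $\beta_n\le0$. Thus $n\|r_n\|\le2\|g_n\|$, which reads
$$n\|v+\rho\|\le\|nv+2\eta\|.\tag{9}$$

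Next, (4) and (8) give $\mathcal H_n(z^*+sv)=z^*+(s+n/2)v$ for $s\ge0$. For $\lambda\in[0,n/12]$, compare $z$ with $z^*+(n/12-\lambda)v$ under $\mathcal H_n$. Lemma 2 gives $\|\lambda v+w+\eta\|\le\|\lambda v+w\|$. Expanding the squares,
$$\Delta\ge\lambda\langle v,\eta\rangle+\tfrac14\|\eta\|^2.\tag{10}$$
The choice $\lambda=0$ proves the first claim.

Finally, compare $\hat z$ with $z^*+sv$ under $\mathcal P$. This gives $\langle\rho,\hat z-z^*-sv\rangle\le0$, and letting $s\to\infty$ yields $\langle\rho,v\rangle\ge0$. By (9), and by (10) with $\lambda=n/12$,
$$n^2\|\rho\|^2\le n^2\big(\|v+\rho\|^2-\|v\|^2\big)\le4n\langle v,\eta\rangle+4\|\eta\|^2\le48\Delta .\qquad∎$$

**Summing over epochs.** Let $w_j,\eta_j,\rho_j,\Delta_j$ be the quantities of Lemma 3 for $z=z_j$ and $n=n_j$. Put $m_j=w_j+\eta_j/2$. Then
$$\tfrac12(z_j+\hat z_j)=z^*+\tfrac{n_j}3v+m_j .$$
In the label run, damping fixes $z^*$ and turns $\frac{n_j}3v$ into $\frac{n_{j+1}}{12}v$. In the dual run, $v=0$ and $\theta=1$. So in both runs $w_{j+1}=(\theta m_j^p,m_j^y)$, and
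$$\|w_j\|_*^2-\|w_{j+1}\|_*^2=\Delta_j+(1-\theta^2)\|m_j^p\|^2 .$$
In both runs $\|w_0\|_*^2=\|z^*+v/12\|_*^2\le3\omega$. Telescoping and Lemma 3 give
$$\sum_j\Big(\|\eta_j\|_*^2+n_j^2\|\rho_j\|_*^2+(1-\theta^2)\|m_j^p\|^2\Big)\lesssim\omega.\tag{11}$$
Moreover, (3) and (7) show that the recorded vectors satisfy
$$\nabla q_j+c=\nu_j+2\rho_j^y\ \text{ with }\nu_j\in N(y_j),\qquad u(y_j)=2v^p+2\rho_j^p.\tag{12}$$

**The dual run.** By (12),
$$f^*\le\|\nabla q_j+c\|_1\le\langle y_j,\nabla q_j+c\rangle+4\|\rho_j^y\|_1 .$$
Hence, for every $x\in[0,1]^{\mathcal U}$,
$$f^*-\langle y_j,\nabla x+c\rangle\le2\|\rho_j^p\|\,\|q_j-x\|+4\sqrt\omega\,\|\rho_j^y\| .$$
We have $\|q_j-x^*\|\le2\|\hat z_j-z^*\|_*\le2\|w_j\|_*\le2\sqrt{3\omega}$, and $\|x^*-x\|\le\sqrt{2\omega}$. Maximizing over $x$ gives $f^*-\Phi(y_j)\lesssim\sqrt\omega\,\|\rho_j\|_*$. By (11),
$$\sum_jn_j^2\big(f^*-\Phi(y_j)\big)^2\lesssim\omega^2.\tag{13}$$

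**The label run.** Assume first that the labels are binary. For $x\in[0,1]^{\mathcal U}$ extended by the labels, $\|x\|_{\rm TV}$ differs by a constant from
$$F(x)=\|\nabla x\|_1-\langle b,x\rangle .$$
Let $F^*$ be the minimum of $F$ on $[0,1]^{\mathcal U}$.

The estimate for the dual run was linear in the residual. The next lemma shows that, after applying $\psi$, the error is quadratic in the residuals, up to a term that is summable over the scales.

**Lemma 4 (rounding).** Let $\tau>0$ and $y\in[-1,1]^{\mathcal F}$. Suppose that $q=\tau u^*+h$ and $\nabla q=\nu+\xi$ with $\nu\in N(y)$. Put
$$S_\tau=\sum_{i:\ 0<\tau u^*[i]\le4}d_i\,u^*[i].$$
Then
$$F(\psi(q))-F^*\le(\tau+4)\|\xi\|^2+\frac6\tau\|h\|^2+\|u(y)-u^*\|\,\|h\|+\frac32S_\tau .$$

*Proof.* Every $x'\in[0,1]^{\mathcal U}$ satisfies $F(x')\ge-\langle u^*,x'\rangle\ge-\sum_id_i\,u^*[i]_+$. With $x=\psi(q)$, it follows that $F(x)-F^*\le I_1+I_2+I_3$, where
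$$I_1=\|\nabla x\|_1-\langle y,\nabla x\rangle,\qquad I_2=\langle u^*-u(y),x\rangle,\qquad I_3=\sum_id_i\big(u^*[i]_+-u^*[i]x[i]\big).$$

*The term $I_1$.* Consider an edge with $\gamma_e:=|\nabla x[e]|-y[e]\nabla x[e]>0$. Since $\psi$ is monotone, $\nabla x[e]$ and $\nabla q[e]$ have the same non-zero sign, and $y[e]$ is not equal to that sign. Hence $\nu[e]\nabla q[e]\le0$, so $|\nabla q[e]|\le|\xi[e]|$. As $\psi$ is 1-Lipschitz, $\gamma_e\le2|\xi[e]|$.

If $|\xi[e]|>1/2$, then $\gamma_e\le4\xi[e]^2$. Otherwise we use $\gamma_e\le\tau\xi[e]^2+1/\tau$. In this second case, since $\psi$ is constant on either side of $[2,3]$, both endpoints lie in
$$\mathcal R=\{i:\ 3/2\le q[i]\le7/2\}.$$
Each $i\in\mathcal R$ has $|h[i]|>1/2$ or $1\le\tau u^*[i]\le4$. So $\sum_{i\in\mathcal R}d_i\le4\|h\|^2+\tau S_\tau$, and the edges inside $\mathcal R$ weigh at most half of this. Thus
$$I_1\le(\tau+4)\|\xi\|^2+\frac2\tau\|h\|^2+\frac12S_\tau .$$

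*The term $I_2$.* Put $x^\circ=\psi(\tau u^*)$. Since $\psi$ is monotone and $\nabla u^*\in N(y^*)$, we also have $\nabla x^\circ\in N(y^*)$. Therefore
$$\langle u^*-u(y),x^\circ\rangle=\langle y-y^*,\nabla x^\circ\rangle\le0 .$$
As $\|x-x^\circ\|\le\|h\|$, we get $I_2\le\|u(y)-u^*\|\,\|h\|$.

*The term $I_3$.* With $t=\tau u^*[i]$, node $i$ contributes $d_i/\tau$ times $t_+-t\,\psi(t+h[i])$. This quantity lies in $[0,|t|]$.

- The nodes with $0<t\le4$ contribute at most $S_\tau$ in total.
- If $t\le0$, the quantity vanishes unless $h[i]>2+|t|$. In that case $|t|\le h[i]^2$.
- If $t>4$, it vanishes unless $|h[i]|>t-3>1$. In that case $t\le4h[i]^2$.

Thus $I_3\le4\|h\|^2/\tau+S_\tau$. Adding the three bounds proves the lemma. ∎

We apply Lemma 4 to $q_j$ and $y_j$. By (12), $\xi=2\rho_j^y$ and $u(y_j)-u^*=2\rho_j^p$. Also
$$\hat z_j=z^*+\tfrac{7n_j}{12}v+m_j+\tfrac12\eta_j,\qquad \hat z_j^y=y_j-\rho_j^y .$$
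The first equation of (3) therefore gives $q_j=\tau_ju^*+h_j$, with
$$\tau_j=\frac{7n_j}{24}+\frac12\in\Big[\frac{n_j}4,\,n_j\Big],\qquad h_j=m_j^p+\tfrac12\eta_j^p+\rho_j^p+\tfrac12\nabla^*\rho_j^y .$$
Since $\theta=1/2$, (11) implies $\sum_j\|h_j\|^2\lesssim\omega$. Lemma 4 yields
$$n_j\big(\|x_j\|_{\rm TV}-f^*\big)\lesssim n_j^2\|\rho_j\|_*^2+\|h_j\|^2+n_jS_{\tau_j}.$$

A node $i$ appears in $S_{\tau_j}$ only if $0<n_ju^*[i]\le16$. These numbers double with $j$, so for each node they sum to at most $32$. Hence $\sum_jn_jS_{\tau_j}\le32\sum_id_i\le64\omega$. Together with (11), this gives
$$\sum_jn_j\big(\|x_j\|_{\rm TV}-f^*\big)\lesssim\omega.\tag{14}$$

For general labels, let $x_j^t$ and $f_t^*$ be the report and the optimal value at threshold $t$. The signal $x_j=\int_0^1x_j^t\,dt$ lies in $\mathcal Q$, and $\|x_j\|_{\rm TV}\le\int_0^1\|x_j^t\|_{\rm TV}\,dt$ by convexity. For a minimizer $x$ of (1),
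$$f^*=\int_0^1\|\mathbf 1\{x>t\}\|_{\rm TV}\,dt\ge\int_0^1f_t^*\,dt .$$
Integrating (14) over $t$ therefore proves it for all labels in $[0,1]$.

**From epochs to rounds.** One initial round determines $b$ and $c$, and epoch $j$ takes $n_j+1$ rounds. In rounds $1$ and $2$ the gap is at most $\omega$. The reports of epoch $j$ are output during at most $3n_j$ rounds, all of which have $K\le5n_j$. So (14) gives $\sum_K\mathrm{err}_K\lesssim\omega$.

With $x_j$ from the label run and $y_j$ from the dual run, we also have
$$\sum_KK\,\mathrm{gap}_K^2\le3\omega^2+30\sum_jn_j^2\Big[\big(\|x_j\|_{\rm TV}-f^*\big)^2+\big(f^*-\Phi(y_j)\big)^2\Big].$$
By (13) and (14), the right side is $\lesssim\omega^2$. ∎
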